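\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xmap}{\hat{x}_{MAP}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Sharp limits on Bayesian confidence regions computed by black-box convex optimisation with limited randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a log-concave posterior on $\R^n$, Pereyra showed that maximum-a-posteriori (MAP) estimation provides a conservative highest-posterior-density region at no extra cost. Its threshold can be too large by about $n$. This paper determines how much of that error further convex optimisation can remove. We consider methods with black-box access to the posterior that solve arbitrary convex programs exactly, at total cost $Q$, and use $b$ random bits. At a fixed credibility level of at least $1/2$, when $Q$ exceeds a fixed power of $n$ and $b+\log Q\le n$, the smallest worst-case error is $q-\Theta((b+\log Q)^2/n)$. Here $q\approx n$ is a gamma quantile, and equals the optimal error with the MAP estimate alone. A deterministic method therefore needs cost $e^{\Omega(\sqrt n)}$ to gain a single unit. We also prove a lower bound for individual differentiable posteriors with moderately round level sets. Finally, for smooth strongly convex potentials with fixed condition number $\kappa$, we give inner and outer thresholds that use only the MAP estimate and differ by $n(\sqrt\kappa-1)/(\sqrt\kappa+1)+O(\sqrt n)$. No method of the above kind with $b+\log Q=o(n)$ improves this leading constant.
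\end{abstract}

\section{Introduction}

Many imaging inverse problems lead to posterior densities proportional to $e^{-g}$, with $g$ a convex function of a very large number $n$ of variables. Minimising $g$ is usually far cheaper than integrating $e^{-g}$. It is therefore attractive to obtain measures of uncertainty, as well as point estimates, from optimisation.

Pereyra \cite{Pereyra} achieved this for highest-posterior-density (HPD) regions. These are level sets of $g$, and he proved that the relevant level exceeds $\min g$ by at most $n+O(\sqrt n)$. The resulting regions have since been used in radio interferometry \cite{Cai,Liaudat}. The term $O(\sqrt n)$ can be refined \cite{FMW,HC}, but the main source of error is the term $n$, because the true excess can be as small as zero. Among the remedies proposed in the conclusion of \cite{Pereyra} are cheap estimates of the posterior mean of $g$, inner approximations, and bounds adapted to strongly convex or smooth models. The error analysis in \cite{Pereyra} concerns one particular formula, and we know of no lower bound that applies to other procedures.

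This paper provides such bounds. We let a method solve any convex programs involving $g$, adaptively and exactly, and we count its cost $Q$ and its random bits $b$. Once $Q$ exceeds a fixed power of $n$, and while $b+\log Q\le n$, the optimal reduction of the worst-case error is of order $(b+\log Q)^2/n$. In particular, a deterministic method of polynomial cost gains only $o(1)$ out of $n$, and removing a fixed fraction of the error at polynomial cost takes $\Omega(n)$ random bits. For smooth strongly convex models we find the exact leading constant of the error when $b+\log Q=o(n)$. The lower bounds concern black-box access to $g$, and they say nothing about methods with unlimited randomness.

Section \ref{sec:setting} defines the problem and the cost model. Section \ref{sec:limits} proves the results and relates them to earlier work. Section \ref{sec:numbers} evaluates the main bound at imaging dimensions, and Section \ref{sec:conclusion} concludes. An auxiliary volume routine is deferred to the appendix.

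\section{Bayesian uncertainty quantification on a budget}\label{sec:setting}

Let $p(x|y)=e^{-g(x)}/Z$, where $g:\R^n\to(-\infty,\infty]$ is closed and convex and $0<Z<\infty$. We call $g$ a \emph{potential} and write $\Prob_g$ for the posterior. The level sets of $g$ are compact, and $\xmap$ denotes its minimiser of least norm. Throughout, $0<\alpha\le1/2$. The HPD region is
$$
C^*_\alpha=\{x:g(x)\le\gamma_\alpha\},\qquad \gamma_\alpha=\min\{t:\Prob_g[g\le t]\ge1-\alpha\},
$$
and we put $\Delta(g)=\gamma_\alpha-g(\xmap)$. The bound of \cite{Pereyra} reads $\Delta(g)\le n+\sqrt{16n\log(3/\alpha)}$ for $\alpha>4e^{-n/3}$. We write $|\cdot|$ for the Euclidean norm, $\B$ for its unit ball, and $\|\cdot\|_D$ and $h_D$ for the gauge and support function of a convex body $D$. For a cone $T$, $\sigma(T)$ is the fraction of the unit sphere that lies in $T$. The letters $c,C$ denote positive universal constants.

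A \emph{$(Q,b)$-method} receives a seed of $b$ uniform random bits, the point $\xmap$, and the germ of $g$ at $\xmap$. The germ contains all local information: the value, the subgradients, and any higher derivatives. The method then makes adaptive queries of two kinds, with total cost at most $Q$.
\begin{itemize}
\item At cost $1$ it obtains the germ of $g$ at a point of its choice.
\item At cost $m$ it chooses a closed convex function $\Phi$, which may take the value $+\infty$, and obtains the least-norm solution of
\begin{equation}\label{program}
\min\ \Phi(x_1,t_1,\dots,x_m,t_m,w)\quad\text{subject to}\quad g(x_i)\le t_i,\ \ i=1,\dots,m,
\end{equation}
with the germs of $g$ at the resulting $x_1,\dots,x_m$. The auxiliary variable $w$ has any finite dimension. Only programs that have a solution may be posed.
\end{itemize}
All other computation is free. The model covers proximal maps, convexly perturbed MAP problems, optimisation over level sets, and Laplace approximations. It also covers Gaussian variational Bayes with a positive-weight cubature rule, and gradient or proximal Markov chains driven by a $b$-bit seed.

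The method outputs a threshold $\tilde\gamma$. It has \emph{error at most $e$} if, for every potential, $0\le\tilde\gamma-\gamma_\alpha\le e$ with probability at least $2/3$. Equivalently, it provides inner and outer thresholds at distance $e$. Let $e_n(Q,b)$ be the infimum of the errors of $(Q,b)$-methods.

Let $\bar F$ be the survival function of the Gamma$(n,1)$ law, and define $q$ by $\bar F(q)=\alpha$. The median bound of \cite{ChenRubin} and the inequalities of Markov and Chernoff give
\begin{equation}\label{qbounds}
n-1/3\le q\le\min\{n/\alpha,\ 2n\log2+2\log(1/\alpha)\}.
\end{equation}
The hazard rate is nondecreasing, so at $q$ it is at least $\log(1/\alpha)/q\ge1/(2n+2)$. The density decreases beyond $n-1$. Hence
\begin{equation}\label{hazard}
\bar F(q+\xi)\le\alpha e^{-\xi/(2n+2)}\ \ (\xi\ge0),\qquad
\bar F(q-\xi)\ge\alpha+\frac{\alpha\xi}{2n+2}\ \ (0\le\xi\le\tfrac12).
\end{equation}
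The next lemma is a form of the standard comparison with a cone; see \cite{KV,FMW} for related statements.

\begin{lemma}\label{cone}
Suppose that $\min g=0$, and let $v(t)=\vol\{g\le t\}^{1/n}$. If $\tau,s\ge0$ and $v(t)/(t+s)$ is nonincreasing on $(\tau,\infty)$, then $\Prob_g[g>u]\le\bar F(u+s)/\bar F(\tau+s)$ for $u\ge\tau$. In particular, $0\le\Delta(g)\le q$ for every potential.
\end{lemma}

\noindent\textit{Proof.} The function $v$ is nondecreasing, and concave by the Brunn--Minkowski inequality. On $(\tau,\infty)$ the law of $g$ has density $nv^{n-1}v'e^{-t}/Z$, whose ratio to $(t+s)^{n-1}e^{-t}$ is nonincreasing. So $\Prob_g[g>u]\le\Prob_g[g>\tau]\,\bar F(u+s)/\bar F(\tau+s)$. By concavity, the hypothesis always holds with $\tau=s=0$. \qed

\medskip
Thus the threshold $g(\xmap)+q$ costs nothing and has error at most $q$. We measure improvements from this baseline.

\section{Limits on approximating HPD regions by convex optimisation}\label{sec:limits}

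For $Q\ge1$ we use the notation
$$
M=2^bQ,\qquad L=\log(4Mn^4/\alpha),\qquad\Lambda=\sqrt{n/(2L)}.
$$

\subsection{Lower bound on the approximation error}

\begin{theorem}\label{lower}
For $n\ge40$, $Q\ge1$ and $b\ge0$,
$$
e_n(Q,b)\ge q-\min\left\{\frac{8L^2}{\alpha n},\ \frac{8L^2}{n}+2\log\frac1\alpha\right\}-\frac1n .
$$
\end{theorem}

\noindent\textit{Proof.} We construct two potentials that the method cannot tell apart, with thresholds at opposite ends of $[0,q]$. This takes two lemmas. Run the method on a reference potential $g_0$ with each of its $2^b$ seeds, and call a point \emph{visited} if some query returns the germ there. There are at most $M$ visited points.

\begin{lemma}\label{same}
If a potential $g$ equals $g_0$ near the MAP estimate of $g_0$ and near every visited point, then for every seed the method has the same output on $g$ and $g_0$.
\end{lemma}

Indeed, let $z$ be the answer to a program \eqref{program} posed for $g_0$. The feasible sets for $g$ and $g_0$ coincide near $z$. So $z$ is a local solution for $g$, and by convexity a global one. The two solution sets are convex and coincide near $z$, so $z$ has least norm in both. The same reasoning applies to $\xmap$, and the lemma follows by induction on the queries.

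Two events of probability $2/3$ intersect. Hence, if $g_-$ and $g_+$ both satisfy the hypothesis of Lemma \ref{same}, the error of the method is at least $\Delta(g_+)-\Delta(g_-)$. The second lemma allows us to alter a radial potential in a few directions with almost no effect on its posterior.

\begin{lemma}\label{spikes}
Let $L\le n/2$. Any nonempty set of at most $2M$ unit vectors has a compact neighbourhood $\Theta$ in the sphere with the following properties. Put
$$
h(x)=\max_{u\in\Theta}\langle u,x\rangle_+,\qquad T=\{x:h(x)\le|x|/\Lambda\},\qquad D=\operatorname{conv}(\B\cup\Lambda\Theta).
$$
\begin{enumerate}
\item[(a)] $\sigma(T^c)\le\alpha n^{-4}$, $\|x\|_D=|x|$ on $T$, and $\vol D\le(1+2\alpha n^{-5/2})\vol\B$.
\item[(b)] Let $\phi(r)=(\lambda r-a)_+$ with $\lambda,a>0$, and let $\nu$ be the law with density proportional to $e^{-\phi(|x|)}$. Suppose that a potential $g$ satisfies $g\ge\phi(\|\cdot\|_D)$ everywhere, and $g=\phi(|\cdot|)$ on $A\cap T$ for a Borel set $A$. Then $\Prob_g[A\cap T]\ge\nu(A)-3\alpha n^{-5/2}$.
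\end{enumerate}
\end{lemma}

To prove (a), recall that a spherical cap $\{\theta:\langle u,\theta\rangle\ge\epsilon\}$ has measure at most $e^{-n\epsilon^2/2}$ \cite[Lemma 2.2]{Ball}. Let $\Theta$ consist of the unit vectors within distance $\epsilon'$ of the given ones. For small $\epsilon'$,
$$
\sigma(T^c)\le2Me^{-n(1/\Lambda-\epsilon')^2/2}\le4Me^{-L}=\alpha n^{-4}.
$$
On the sphere, $h_D=\max\{1,\Lambda h\}$. This equals $1$ on $T$, so the unit vectors of $T$ lie on the boundary of $D$. Elsewhere it is at most $\Lambda\le\sqrt n$. Urysohn's inequality now gives $\vol D/\vol\B\le(1+\alpha n^{-7/2})^n\le1+2\alpha n^{-5/2}$. Part (b) follows from (a), because
$$
\int e^{-g}\le\frac{\vol D}{\vol\B}\int e^{-\phi(|x|)}dx\qquad\text{and}\qquad\nu(T^c)=\sigma(T^c).
$$

We also need two facts about $\nu$. The variable $w=\lambda|x|$ has density proportional to $w^{n-1}e^{-(w-a)_+}$. Since $(w-a)_+\ge w-a$, with equality for $w\ge a$,
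\begin{equation}\label{high}
\nu[w_1<w\le w_2]\ge\bar F(w_1)-\bar F(w_2)\qquad(a\le w_1\le w_2\le\infty).
\end{equation}
Next, $\nu[\phi>t]/\nu[\phi=0]=\int_t^\infty\frac na(1+u/a)^{n-1}e^{-u}du$, and the integrand has logarithmic derivative at most $n/a-1$. For $a\ge2n$ the integral at $t=0$ is therefore at most $(n/a)/(1-n/a)$, and
\begin{equation}\label{low}
\nu[\phi>t]\le(n/a)e^{-t/2}\qquad(t\ge0).
\end{equation}

We can now prove the theorem. If $L>n/2$ the claim is trivial by \eqref{qbounds}, so assume $\Lambda\ge1$. Fix $a\in\{2n/\alpha,2n\}$ and define
$$
\phi_-(r)=(\Lambda r-a)_+,\qquad\phi_0(r)=(r-a/\Lambda^2)_+,\qquad\phi_+(r)=(r/\Lambda-a/\Lambda^4)_+ .
$$
We have $\phi_-(r)=\Lambda^2\phi_0(r/\Lambda)$ and $\phi_0(r)=\Lambda^2\phi_+(r/\Lambda)$. These identities and direct comparison give, for both signs,
\begin{equation}\label{sandwich}
\phi_\pm(r/\Lambda)\le\phi_0(r),\qquad\phi_0(r/\Lambda)\le\phi_\pm(r).
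\end{equation}
Take $g_0(x)=\phi_0(|x|)$, whose MAP estimate is $0$. Apply Lemma \ref{spikes} to the directions of the nonzero visited points (or to any one direction if there are none), and define the potentials
$$
g_\pm(x)=\max\{\phi_\pm(\|x\|_D),\ \phi_0(h(x))\}.
$$
They vanish near $0$, as $g_0$ does. On the cone over $\Theta$ we have $h(x)=|x|$ and $\|x\|_D\le|x|/\Lambda$, so $g_\pm=g_0$ there by the first inequality in \eqref{sandwich}. Lemma \ref{same} therefore applies to both. On $T$, the second inequality gives $g_\pm(x)=\phi_\pm(|x|)$, so Lemma \ref{spikes}(b) applies to every $A$.

Let $t_-=0$ if $a=2n/\alpha$, and $t_-=2\log(1/\alpha)$ if $a=2n$. By \eqref{low},
$$
\Prob_{g_-}[g_-\le t_-]\ge1-\alpha/2-3\alpha n^{-5/2}\ge1-\alpha,
$$
so $\Delta(g_-)\le t_-$. Let $t_+=q-a/\Lambda^4-1/n$. If $t_+\ge0$, then \eqref{high} and \eqref{hazard} give
$$
\Prob_{g_+}[g_+>t_+]\ge\alpha+\frac{\alpha}{2n(n+1)}-3\alpha n^{-5/2}>\alpha
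$$
for $n\ge40$. So $\Delta(g_+)\ge t_+$, which is also true when $t_+<0$. The error is at least $t_+-t_-$. Since $a/\Lambda^4=4aL^2/n^2$, the two choices of $a$ give the theorem. \qed

\medskip
With no queries, the potentials $(|x|-a)_+$ are all indistinguishable. Letting $a\to0$ and $a\to\infty$ in \eqref{high} and \eqref{low} shows that $e_n(0,0)=q$ exactly.

Theorem \ref{lower} also limits the estimation of $\E\{g\}$. Every potential satisfies $\operatorname{Var}\{g\}\le n$ \cite{Nguyen,FMW}, so Chebyshev's inequality gives, as in \cite{Pereyra},
\begin{equation}\label{cheb}
|\gamma_\alpha-\E\{g\}|\le\sqrt{n/\alpha}.
\end{equation}
If $b+\log Q=o(n)$, any estimate of $\E\{g\}$ thus has worst-case absolute error at least $(1/2-o(1))n$. The guess $g(\xmap)+n/2$ already achieves this.

\subsection{A matching approximation}

The quadratic dependence on $L$ in Theorem \ref{lower} is of the right order.

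\begin{theorem}\label{upper}
If $n\ge C$ and $Q\ge n^C$, then $e_n(Q,b)\le q-c\min\{b+\log Q,n\}^2/n$.
\end{theorem}

\noindent\textit{Proof.} Normalise $\min g=0$ and let $v$ be as in Lemma \ref{cone}. We compare rough estimates of the volumes of two level sets. They come from the following lemma, which the appendix derives from known techniques.

\begin{lemma}\label{volume}
There is a universal $C_0\ge2$ such that, for $n\ge2$, $1\le k\le n$ and $t>0$, a number $\hat v(t)$ with $\hat v(t)\le v(t)\le(C_0n/k)\hat v(t)$ can be computed
\begin{enumerate}
\item[(a)] deterministically, at cost at most $nC_0^k$;
\item[(b)] with probability at least $9/10$, at cost at most $n^{C_0}$, using at most $C_0(k+\log n)$ random bits.
\end{enumerate}
\end{lemma}

Let $k=\lfloor c_1\min\{b+\log Q,n\}\rfloor$. Use (a) if $b\le\log Q$, and (b) otherwise. If $c_1$ is small and $C$ is then chosen large, we have $k\ge1$ and two runs fit within the budget. Put
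$$
\rho=C_0n/k,\qquad\tau=n/4,\qquad\delta=\frac{n}{32\rho^2}=\frac{k^2}{32C_0^2n}.
$$
The method outputs $q$ if $\hat v(\tau)\ge2\rho\,\hat v(\delta)$, and $q-\delta$ otherwise. With probability at least $4/5$ both estimates are valid, and we assume so.

In the first case $v(\tau)\ge2v(\delta)$. Since $Z\ge e^{-\tau}v(\tau)^n$, we get $\Prob_g[g\le\delta]\le(e^{1/4}/2)^n<1/2$. Hence $\delta\le\Delta(g)\le q$.

In the second case $v(\tau)\le2\rho^2v(\delta)=\tau v(\delta)/(4\delta)$. With $s=3\delta$, this implies $v(\tau)/(\tau+s)\le v(\delta)/(\delta+s)$. The chord of $v$ over $[\delta,\tau]$ then has slope at most $v(\tau)/(\tau+s)$, and so does the right derivative $v'(\tau)$. By concavity $v(t)-(t+s)v'(t)$ is nondecreasing, so $v(t)/(t+s)$ is nonincreasing on $(\tau,\infty)$. We have $\tau+s\le n/2$, and $\bar F(n/2)\ge1-e^{-n/8}$ by Chernoff's inequality. Lemma \ref{cone} and \eqref{hazard} yield
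$$
\Prob_g[g>q-\delta]\le\frac{\bar F(q+2\delta)}{\bar F(n/2)}\le\frac{\alpha e^{-\delta/(n+1)}}{1-e^{-n/8}}\le\alpha,
$$
where the last step uses $\delta\ge c/n$ and $n\ge C$. Hence $0\le\Delta(g)\le q-\delta$.

In both cases the output is conservative and exceeds $\Delta(g)$ by at most $q-\delta$. \qed

\medskip
Combining the two theorems gives the main result.

\begin{corollary}\label{law}
If $n\ge C$, $Q\ge n^C$ and $b+\log Q\le n$, then
$$
c\,\frac{(b+\log Q)^2}{n}\le q-e_n(Q,b)\le C_\alpha\frac{(b+\log Q)^2}{n},
$$
where the constant $C_\alpha$ depends only on $\alpha$.
\end{corollary}

\subsection{Error analysis for individual posteriors}

One might still hope for a method that is valid for all log-concave models and accurate on the well-behaved ones. The next result rules this out on a small budget, because the reference potential can be chosen very freely.

\begin{theorem}\label{instance}
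Let $g_0$ be a finite differentiable potential. Suppose that, for an ellipsoid $\mathcal E$ centred at the origin and some $d\ge1$,
$$
\xmap+\mathcal E\subseteq\{g_0\le g_0(\xmap)+n\}\subseteq\xmap+d\,\mathcal E .
$$
Suppose also that $dL\le n/32$ and that $n$ is large in terms of $\alpha$. Then for every $(Q,b)$-method there are potentials $g_\pm$ with
$$
\Delta(g_-)\le10dL,\qquad\Delta(g_+)\ge q-5dL,
$$
which have the same minimum as $g_0$ and give the same output as $g_0$ for every seed.
\end{theorem}

\noindent\textit{Proof.} For the construction, use coordinates in which $\xmap=0$ and $\mathcal E=\B$, and let $g_0(0)=0$. By convexity,
\begin{equation}\label{growth}
g_0(x)\le n|x|\ \text{ on }\B,\qquad g_0(x)\ge n(|x|/d-1)_+\ \text{ on }\R^n .
\end{equation}
Apply Lemma \ref{spikes} to the directions of the nonzero visited points and of the nonzero gradients at visited points. Let $l_p$ be the affine tangent of $g_0$ at $p$. If $p$ is visited, $u$ is the direction of $\nabla g_0(p)$ and $x\in T\cap\Lambda\B$, then
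$$
l_p(x)\le l_p(|x|u/\Lambda)\le g_0(|x|u/\Lambda)\le n|x|/\Lambda .
$$
If $\nabla g_0(p)=0$ then $l_p=0$. Let $U$ be a neighbourhood of $0$ and the visited points, and put $\underline g=\sup_{p\in U}l_p$. Then $\underline g\le g_0$, with equality on $U$. The gradient of $g_0$ is continuous, so for small enough $U$,
\begin{equation}\label{envelope}
\underline g(x)\le n|x|/\Lambda+1\qquad(x\in T\cap\Lambda\B).
\end{equation}
Define $g_\pm=\max\{\phi_\pm(\|\cdot\|_D),\underline g\}$, where now
$$
\phi_-(r)=(n\Lambda r/d-2n)_+,\qquad\phi_+(r)=(2nr/\Lambda-4dL)_+ .
$$
Both profiles vanish near $0$ and satisfy $\phi_\pm(r/\Lambda)\le n(r/d-1)_+$. By \eqref{growth}, $\phi_\pm(\|\cdot\|_D)\le g_0$ near $0$ and on the cone over $\Theta$. So Lemma \ref{same} applies to $g_\pm$.

For $g_-$, let $r_0=2d/\Lambda\le\Lambda$ and $V=\vol(r_0\B)$. By \eqref{envelope}, $g_-\le4dL+1$ on $T\cap r_0\B$, so $\int e^{-g_-}\ge\frac12Ve^{-4dL-1}$. Moreover, $\{g_-\le t\}\subseteq r_0(1+t/(2n))D$, which has volume at most $2Ve^{t/2}$. Therefore
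$$
\Prob_{g_-}[g_->t]\le\frac{\int_t^\infty\vol\{g_-\le u\}e^{-u}du}{\int e^{-g_-}}\le8e^{4dL+1-t/2},
$$
and $\Delta(g_-)\le8dL+2+2\log(8/\alpha)\le10dL$.

For $g_+$, let $w=2n|x|/\Lambda$ and $A=\{q-1<w\le2n\}$. On $A\cap T$ we have $\underline g\le w/2+1\le w-4dL$, and hence $g_+=\phi_+(|\cdot|)>q-1-4dL$. By Lemma \ref{spikes}(b), \eqref{high}, \eqref{hazard} and $\bar F(2n)\le(2/e)^n$,
$$
\Prob_{g_+}[A\cap T]\ge\alpha+\frac{\alpha}{4n+4}-(2/e)^n-3\alpha n^{-5/2}>\alpha
$$
for large $n$. So $\Delta(g_+)\ge q-1-4dL\ge q-5dL$. \qed

\medskip
Consequently, a method that is conservative with probability $2/3$ for every potential must, with probability at least $2/3$, return at least $g_0(\xmap)+q-5dL$ on $g_0$ itself. In the same sense, a universally valid inner threshold is at most $g_0(\xmap)+10dL$. One can take $d=1$ for a Gaussian and $d=\sqrt\kappa$ for a potential with condition number $\kappa$. By John's theorem, $d=\sqrt n$ works for any potential that is symmetric about $\xmap$. Whenever $dL=o(n)$, such a method cannot improve the leading term of Pereyra's threshold on that posterior.

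\subsection{Strongly convex and smooth models}

Prior knowledge of the class of models does help. Fix $\kappa>1$ and put $\omega=\sqrt\kappa$. Let $\mathcal G_\kappa$ be the class of $\omega^{-1}$-strongly convex potentials with $\omega$-Lipschitz gradient. Every potential with condition number $\kappa$ belongs to $\mathcal G_\kappa$ after a rescaling of $x$, which leaves $\Delta$ unchanged. Define $e^\kappa_n(Q,b)$ like $e_n(Q,b)$, for methods that only need to work on $\mathcal G_\kappa$.

\begin{theorem}\label{smooth}
Every $g\in\mathcal G_\kappa$ satisfies
\begin{equation}\label{bracket}
\frac{n}{1+\sqrt\kappa}-\sqrt{n/\alpha}\le\Delta(g)\le\frac{n\sqrt\kappa}{1+\sqrt\kappa}+\sqrt{n/\alpha}.
\end{equation}
Moreover, if $\kappa$ and $\alpha$ are fixed, $Q_n\ge1$ and $b_n+\log Q_n=o(n)$, then
$$
\lim_{n\to\infty}\frac{e^\kappa_n(Q_n,b_n)}{n}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
\end{theorem}

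\noindent\textit{Proof.} Take $\xmap=0$ and $g(0)=0$, and let $\varphi(u)=g(ux)$. For any $\beta$,
$$
g(x)-\beta\langle\nabla g(x),x\rangle=\int_0^1(1-\beta-u)\varphi''(u)\,du,\qquad\omega^{-1}|x|^2\le\varphi''\le\omega|x|^2 .
$$
Splitting the integral at $u=1-\beta$ shows that it is nonpositive for $\beta=\omega/(1+\omega)$ and nonnegative for $\beta=1/(1+\omega)$. Integration by parts gives $\E\langle\nabla g(x),x\rangle=n$. With \eqref{cheb}, this proves \eqref{bracket} and the upper bound on the limit.

For the lower bound we use the standard Gaussian reference $g_0(x)=|x|^2/2$. Fix $\lambda\in(1/\omega,\omega)$. We construct $g\in\mathcal G_\kappa$ that satisfies the hypothesis of Lemma \ref{same} and has $\Delta(g)/n\to\lambda/(1+\lambda)$. Taking two values of $\lambda$ close to the ends of the interval then finishes the proof.

\emph{A radial target.} For large $n$, define $\phi$ by $\phi(0)=\phi'(0)=0$ and
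$$
\phi''=1\ \text{ on }(0,1),\qquad\phi''=\lambda\ \text{ on }\Big(1,\frac{\sqrt n}{1+\lambda}\Big),\qquad\phi''=\frac1\lambda\ \text{ beyond}.
$$
Then $f(x)=\phi(|x|)$ belongs to $\mathcal G_\kappa$ and equals $g_0$ on $\B$. Integration gives
$$
\phi'(\sqrt n)=\sqrt n+O(1),\qquad\phi(\sqrt n)=\frac{\lambda n}{1+\lambda}+O(\sqrt n).
$$
Under $\Prob_f$, the radius $|x|$ has density proportional to $r^{n-1}e^{-\phi(r)}$. This density is $\omega^{-1}$-strongly log-concave, with logarithmic derivative $O(1)$ at $\sqrt n$. So $|x|-\sqrt n$ is bounded in probability, and $f/n\to\lambda/(1+\lambda)$ in $\Prob_f$-probability.

\emph{Joining the target to the reference.} Let $\epsilon\in(0,1/2)$ be small in terms of $\lambda$ and $\omega$ only. Let $\Theta$ be the set of unit vectors within distance $\epsilon/2$ of the direction of some nonzero visited point. Let $U$ be the cone over $\Theta$, and put
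$$
T=\{x:|\langle u,x\rangle|\le\epsilon|x|\text{ for all }u\in\Theta\},\qquad\text{so that}\quad\sigma(T^c)\le2Me^{-n\epsilon^2/8}.
$$
We claim that some $g\in\mathcal G_\kappa$ has the values and gradients of $g_0$ on $U\cup\B$, and those of $f$ on $T\cup\B$.

We use the following extension theorem \cite{ALM}; see \cite{THG} for finite sets. Values $F$ and vectors $G$ prescribed on any subset of $\R^n$ are the values and gradients of a convex function with $K$-Lipschitz gradient if and only if
$$
F(x)\ge F(p)+\langle G(p),x-p\rangle+|G(x)-G(p)|^2/(2K)
$$
for all pairs $x,p$ in the subset. We apply it with $K=\omega-1/\omega$, after subtracting $|x|^2/(2\omega)$. Since the condition is pairwise, it suffices to fit each pair of points by some member of $\mathcal G_\kappa$.

Pairs in $U\cup\B$ are fitted by $g_0$, and pairs in $T\cup\B$ by $f$. For $x\in T\setminus\B$ and $p\in U\setminus\B$, put $\theta=x/|x|$, $\psi(r)=\phi(|r|)-r^2/2$, and
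$$
H(z)=|z|^2/2+\psi(\langle\theta,z\rangle).
$$
At $x$, the function $H$ has the value and gradient of $f$. Its Hessian eigenvalues lie in $\{1,\lambda,1/\lambda\}$ almost everywhere. Let $l$ be the affine tangent of $z\mapsto\psi(\langle\theta,z\rangle)$ at $p$. Since $|\psi''|\le\omega$ and $|\langle\theta,p\rangle|\le\epsilon|p|$, we have $|\nabla l|\le\omega\epsilon|p|$, and $|l|\le\omega\epsilon|p|^2$ on the ball of radius $|p|/2$ about $p$. That ball does not contain $x$, because $|x-p|\ge|p|\sqrt{1-\epsilon^2}$.

Let $\chi(z)=\chi_0(|z-p|/|p|)$, where $\chi_0$ is a fixed smooth function that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Then $H-\chi l$ has the required values and gradients at both $x$ and $p$. The Hessian of $\chi l$ has operator norm at most $C\omega\epsilon$. Thus $H-\chi l\in\mathcal G_\kappa$ for small $\epsilon$, which proves the claim.

\emph{The threshold of $g$.} Lemma \ref{same} applies to $g$. The gradients of $g$ and $f$ agree on $T$, and both have norm at most $\omega|x|$. Under $\Prob_f$ the radius and direction are independent, and $\E_f|x|^2\le\omega n$. The logarithmic Sobolev inequality for the $\omega^{-1}$-strongly log-concave law $\Prob_g$ \cite{BE} therefore gives
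$$
\mathrm{KL}(\Prob_f\,\|\,\Prob_g)\le\frac\omega2\,\E_f|\nabla g-\nabla f|^2\le2\omega^4n\,\sigma(T^c).
$$
This tends to $0$ because $\log M=o(n)$. By Pinsker's inequality, the total variation distance between the two laws also tends to $0$. Since $g=f$ on $T$, we conclude that $g/n\to\lambda/(1+\lambda)$ in $\Prob_g$-probability, and hence that $\Delta(g)/n\to\lambda/(1+\lambda)$. \qed

\subsection{Connections with concentration bounds and oracle complexity}

The approximation in \cite{Pereyra} rests on the concentration of information proved by Bobkov and Madiman \cite{BM}. Fradelizi, Madiman and Wang \cite{FMW} found its optimal form. Hsieh and Cevher \cite{HC} obtained dimension-free deviations under exp-concavity and applied them to HPD regions, retaining the additive term $n$. These results describe the spread of $g$ about its mean. Our results concern the cost of locating that mean.

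The closest precedent for Theorem \ref{lower} is the hardness of deterministic volume computation, due to Elekes \cite{Elekes} and B\'ar\'any and F\"uredi \cite{BF}. From them we take the idea of answering as a ball would, and then varying the body between the hull of the queried points and its polar. Hardness of volume does not directly imply hardness of $\gamma_\alpha$, which is unchanged by rescaling $x$. Here all level sets must be altered together, within one convex function that preserves the solution of every program posed. Pushing the low and high levels in opposite directions gives the factor $\Lambda^4$, where the volume radius of a single body is only uncertain by $\Lambda^2$. This explains the square in Corollary \ref{law}. Hulls and maxima destroy curvature bounds, which is why Theorem \ref{smooth} needs a different construction.

Lemma \ref{volume} is a tool, and we claim no novelty for it. It combines a block version of the method of Betke and Henk \cite{BH}, Milman's iteration \cite{Milman} in the algorithmic form of Dadush and Vempala \cite{DV}, and Newman's argument for shortening a random seed \cite{Newman}.

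With unlimited randomness, log-concave sampling is possible in polynomial time under standard boundedness assumptions \cite{LV}, and $\gamma_\alpha$ can be estimated from the samples. Some restriction on $b$ is therefore necessary. The polynomial lower bounds known in that setting for volume \cite{RV}, normalising constants \cite{GLL} and sampling \cite{Chewi} concern other tasks and local oracles. They do not cover the programs \eqref{program}.

\section{Numerical illustration}\label{sec:numbers}

The constants in Theorem \ref{lower} are small enough to matter at practical sizes. The table evaluates the bounds, rounded to integers, at the two dimensions used in the experiments of \cite{Pereyra}. We take $\alpha=0.01$, cost $Q=2^{64}$ and a seed of $b=64$ bits.

\begin{center}
\begin{tabular}{lrr}
\hline
 & $n=128^2$ & $n=256^2$\\
\hline
Offset $n+\sqrt{16n\log(3/\alpha)}$ of \cite{Pereyra} & 17\,607 & 67\,982\\
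Optimal error $q$ with no queries & 16\,683 & 66\,133\\
Lower bound on $e_n(2^{64},64)$ & 16\,665 & 66\,121\\
\hline
\end{tabular}
\end{center}

For a $256\times256$ image, this budget reduces the worst-case error by less than $12$ units out of about $66\,000$. These figures refer to the whole log-concave class, and not to the particular imaging models of \cite{Pereyra}.

\section{Conclusion}\label{sec:conclusion}

Among black-box convex optimisation methods with $b+\log Q=o(n)$, the MAP-based region of \cite{Pereyra} has optimal worst-case error to leading order. Replacing its offset by a gamma quantile makes it exactly optimal among methods that make no queries, and Corollary \ref{law} gives the order of the further gain. Knowledge of a fixed condition number yields the better bounds \eqref{bracket}, which are again optimal to leading order on such budgets.

The method of Theorem \ref{upper} only serves to show that the lower bound is sharp. We have not bounded its running time, and its randomised version uses a table that we do not construct explicitly. The exact constant in Corollary \ref{law} remains open. It would also be interesting to know what can be gained from the explicit form of a model, such as separate access to a quadratic likelihood and an $\ell_1$ prior.

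\appendix
\section{Proof of Lemma \ref{volume}}

\paragraph{Reduction to dimension $k$.}
Let $K=\{g\le t\}$. The Brunn--Minkowski and Rogers--Shephard inequalities \cite{RS} give $2^n\vol K\le\vol(K-K)\le4^n\vol K$. Split $\R^n$ into $m=\lceil n/k\rceil$ coordinate subspaces $E_1,\dots,E_m$ of dimension at most $k$. Let $S_j$ be the projection onto $E_j$ of $(K-K)\cap(E_j\oplus\dots\oplus E_m)$.

For a symmetric convex body $W\subset\R^p$ and an $i$-dimensional subspace $E$, the product of the volumes of the projection of $W$ onto $E$ and of $W\cap E^\perp$ lies between $\vol W$ and $\binom pi\vol W$ \cite{RS}. Iterating, and bounding a multinomial coefficient by $m^n$, we obtain
$$
\vol(K-K)\le\prod_j\vol S_j\le m^n\vol(K-K).
$$
So it suffices to estimate each $\vol S_j$ within a factor $C^{\dim E_j}$. Fix $S=S_j$, and from now on write $k$ for its dimension. Maximising a linear function over $S$ is a program of cost $2$. All programs below have nonempty compact feasible sets.

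Following \cite{BH}, for $i=1,\dots,k$ choose $u_i\ne0$ orthogonal to $z_1,\dots,z_{i-1}$, and a maximiser $z_i$ of $\langle u_i,\cdot\rangle$ over $S$. In the basis $(z_i)$, the body $S$ contains the $\ell_1$ unit ball, and each $x\in S$ satisfies $|x_i|\le1+\sum_{j>i}|x_j|$. We work in this basis, so that $2^{-k}\B\subseteq S\subseteq2^k\B$.

\paragraph{Part (a).}
Start with $P=\operatorname{conv}\{\pm z_i\}$. Take a $1/2$-net of the polar $P^\circ$ in its own norm, with at most $5^k$ points, and maximise each net point $u$ over $S$. If some $u$ has $h_S(u)>2$, add its maximiser $z$ and $-z$ to $P$, and repeat. For each $z'$ in the old $P$ we have $\|z-z'\|_S\ge\langle u,z-z'\rangle/h_S(u)>1/2$. By a packing bound, there are at most $5^k$ additions. At termination $P^\circ\subseteq2S^\circ+\frac12P^\circ$, so $P\subseteq S\subseteq4P$. The cost is at most $C^k$ for each block.

\paragraph{Part (b): estimating Gaussian averages from a short seed.}
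For a symmetric convex body $W\subset\R^k$ and a $k\times k$ matrix $A$, let $\ell_W(A)=\E\|AG\|_W$, with $G$ standard Gaussian. This is a norm on matrices. For a sample $(G_1,\dots,G_J)$, let $\hat\ell_W(A)=J^{-1}\sum_j\|AG_j\|_W$.

Put $R=e^{C_1k^2}$, with $C_1$ a large constant. Call $W$ \emph{derived from $S$} if it results from $S$ by at most $k$ operations $W\mapsto(W\cap\mathcal E)+\mathcal E'$, with centred ellipsoids between $R^{-1}\B$ and $R\B$. For such $W$ and $z\ne0$, computing $1/\|z\|_W=\max\{r:rz\in W\}$ is a program of cost $2$. We first find a fixed table of samples with the following property. For every $S$ as above, all but a fraction $1/(10n)$ of the samples satisfy
\begin{equation}\label{good}
\ell_W\le12\,\hat\ell_W\le80\,\ell_W\qquad\text{for every $W$ derived from $S$}.
\end{equation}

Call two bodies \emph{close} if each is contained in twice the other. Take a $1/4$-net of $S$ in its own norm, with at most $9^k$ points, and round its points to a fixed $2^{-k-2}$-net of $2^k\B$. The absolute convex hull of the rounded points is close to $S$. So there is a fixed family $\mathcal P$ of bodies, with $\log|\mathcal P|\le C^k$, that contains a body close to every possible $S$. Similarly, rounding matrix entries gives a fixed family of $e^{Ck^4}$ ellipsoids that contains one close to every allowed ellipsoid.

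From each $P\in\mathcal P$, at most $k$ operations with these ellipsoids produce at most $e^{Ck^5}$ bodies. The operations are monotone, and homogeneous in all their arguments jointly. Hence, if $P$ is close to $S$, every body derived from $S$ is close to one of these. Call a sample \emph{good for $P$} if $\frac13\ell_W\le\hat\ell_W\le\frac53\ell_W$ for all of them. Such a sample satisfies \eqref{good}.

If $\ell_W(A)=1$, then $z\mapsto\|Az\|_W$ is $\sqrt{\pi/2}$-Lipschitz. For an independent Gaussian sample, concentration gives $|\hat\ell_W(A)-1|\le1/4$ except with probability $2e^{-J/(16\pi)}$. If this holds on a $1/4$-net of the unit sphere of $\ell_W$, which needs at most $9^{k^2}$ points, then $\frac13\ell_W\le\hat\ell_W\le\frac53\ell_W$ everywhere. With $J=\lceil C(k^5+\log n)\rceil$, a sample is therefore bad for a given $P$ with probability at most $1/(20n)$.

Now draw $2^b$ independent samples. By Hoeffding's inequality, the fraction that is bad for $P$ exceeds $1/(10n)$ with probability at most $\exp(-2^b/(200n^2))$. For $b=\lceil C(k+\log n)\rceil$ this is less than $1/|\mathcal P|$, so the table exists. The seed selects one sample. The bodies $S_j$ and their bases do not depend on the seed, so one seed serves all $m\le n$ blocks with probability at least $9/10$. From now on we assume \eqref{good}. On other seeds, the method stops if it exceeds its budget.

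\paragraph{Part (b): positioning a derived body.}
Let $W$ be derived from $S$, with $r^{-1}\B\subseteq W\subseteq r\B$ and $r\le R$, and put $N=12\hat\ell_W$. The ellipsoid method maximises a linear function over $\{N\le1\}$ within a factor $2$, deterministically, from a number of evaluations of $N$ that is polynomial in $k$ and $\log R$ \cite[Section 4.3]{GLS}.

Start with $A=I/N(I)$. Find $X$ with $N(X)\le1$ that maximises $\tr(A^{-1}X)$ within a factor $2$, and stop if this trace is at most $5k$. Otherwise write $A^{-1}X=HO$, with $H$ positive semidefinite and $O$ orthogonal. Then $\tr H\ge5k$ and $\ell_W(AH)=\ell_W(X)\le1$. Replace $A$ by $A(kI+H)/(k+1)$, and repeat.

Each step preserves $\ell_W(A)\le1$, and multiplies $|\det A|$ by at least $e^{-1}(1+\tr H/k)>2$. Since $\ell_W(A)\le1$ implies $\|A\|\le2r$, and $N(I)\le80r\sqrt k$, the process stops after polynomially many steps. At that point
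\begin{equation}\label{lewis}
\ell_W(A)\le1,\qquad\tr(A^{-1}X)\le800k\,\ell_W(X)\quad\text{for all }X.
\end{equation}
Taking $X$ of rank one shows that $\|A^{-1}\|\le800kr$.

\paragraph{Part (b): Milman's iteration.}
Let $d_W$ be the Banach--Mazur distance from $W$ to $\B$. Suppose that $a\ge\log(2d_W)$, and put $W'=A^{-1}W$. We use three classical inequalities, all found in \cite{Pisier} and restated in \cite[Section 2]{DV}. First, Pisier's inequality bounds $\E h_{W'}(G)$ by $C\log(2d_W)\sup\{\tr(A^{-1}X):\ell_W(X)\le1\}$. So \eqref{lewis} gives
\begin{equation}\label{mm}
\E\|G\|_{W'}\le1,\qquad\E h_{W'}(G)\le Cka .
\end{equation}
Second, by Sudakov's inequality, $W'$ is covered by $\exp(C(\E h_{W'}(G)/s)^2)$ translates of $s\B$. Third, by its dual, $s\B$ is covered by $\exp(C(s\,\E\|G\|_{W'})^2)$ translates of $W'$.

Start with $W=S$ and $a=\log(2k)$, which John's theorem allows. While $a\ge30$, compute $A$ as above and replace $W$ by
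$$
\widetilde W=(W\cap a^2\sqrt k\,A\B)+a^{-2}\sqrt k\,A\B .
$$
By \eqref{mm}, $e^{Ck/a^2}$ translates of $a^2\sqrt k\,A\B$ cover $W$. By symmetry and Brunn--Minkowski, the centred translate has the largest intersection with $W$. Also, $e^{Ck/a^2}$ translates of $a^{-1}W$ cover $a^{-2}\sqrt k\,A\B$. Hence
$$
e^{-Ck/a^2}\le\frac{\vol\widetilde W}{\vol W}\le e^{Ck/a^2}(1+1/a)^k .
$$
Moreover, $d_{\widetilde W}\le1+a^4$, and $\log(2+2a^4)\le a/2$ for $a\ge30$. We may therefore continue with $a/2$ in place of $a$.

There are fewer than $k$ rounds, and each multiplies $r$ by at most $Ck$. So all bodies and ellipsoids stay between $R^{-1}\B$ and $R\B$ if $C_1$ is large. The values of $1/a$ sum to at most $1/15$, so the volume changes by a total factor of at most $C^k$.

Once $a<30$, compute $A$ one last time. By \eqref{mm}, Jensen's inequality in polar coordinates and Urysohn's inequality,
$$
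c\sqrt k\le(\vol W'/\vol\B)^{1/k}\le C\sqrt k .
$$
Thus $\vol(\sqrt k\,A\B)$ estimates $\vol S$ within a factor $C^k$. The total cost over all blocks is polynomial in $n$. \qed

\begin{thebibliography}{99}\small

\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274, 2018.

\bibitem{BE} D. Bakry and M. \'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.

\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.

\bibitem{BF} I. B\'ar\'any and Z. F\"uredi. Computing the volume is difficult. \emph{Discrete Comput. Geom.} 2, 1987.

\bibitem{BH} U. Betke and M. Henk. Approximating the volume of convex bodies. \emph{Discrete Comput. Geom.} 10, 1993.

\bibitem{BM} S. Bobkov and M. Madiman. Concentration of the information in data with log-concave distributions. \emph{Ann. Probab.} 39, 2011.

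\bibitem{Cai} X. Cai, M. Pereyra and J. D. McEwen. Uncertainty quantification for radio interferometric imaging: II. MAP estimation. arXiv:1711.04819.

\bibitem{ChenRubin} J. Chen and H. Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. \emph{Statist. Probab. Lett.} 4, 1986.

\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

\bibitem{DV} D. Dadush and S. Vempala. Near-optimal deterministic algorithms for volume computation and lattice problems via M-ellipsoids. arXiv:1201.5972.

\bibitem{Elekes} G. Elekes. A geometric inequality and the complexity of computing volume. \emph{Discrete Comput. Geom.} 1, 1986.

\bibitem{FMW} M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, 2016.

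\bibitem{GLL} R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. arXiv:1911.03043.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HC} Y.-P. Hsieh and V. Cevher. Dimension-free information concentration via exp-concavity. arXiv:1802.09301.

\bibitem{KV} A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.} 31, 2006.

\bibitem{Liaudat} T. I. Liaudat et al. Scalable Bayesian uncertainty quantification with data-driven priors for radio interferometric imaging. arXiv:2312.00125.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.

\bibitem{Milman} V. D. Milman. Isomorphic symmetrization and geometric inequalities. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

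\bibitem{Newman} I. Newman. Private vs. common random bits in communication complexity. \emph{Inform. Process. Lett.} 39, 1991.

\bibitem{Nguyen} V. H. Nguyen. Dimensional variance inequalities of Brascamp--Lieb type and a local approach to dimensional Pr\'ekopa's theorem. \emph{J. Funct. Anal.} 266, 2014.

\bibitem{Pereyra} M. Pereyra. Maximum-a-posteriori estimation with Bayesian confidence regions. \emph{SIAM J. Imaging Sci.} 10, 2017. arXiv:1602.08590.

\bibitem{Pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{RV} L. Rademacher and S. Vempala. Dispersion of mass and the complexity of randomized geometric algorithms. arXiv:cs/0608054.

\bibitem{RS} C. A. Rogers and G. C. Shephard. The difference body of a convex body, \emph{Arch. Math.} 8, 1957; and Convex bodies associated with a given convex body, \emph{J. London Math. Soc.} 33, 1958.

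\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.

\end{thebibliography}

\end{document}
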